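# Limits of Curvature-Free Optimization on Riemannian Manifolds: Quasi-Newton Lower Bounds and the Value of Knowing the Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a function with Riemannian Hessian between $S$ and $L=\kappa S$ can be minimized to relative accuracy $\varepsilon$ when no bound on the size of the curvature is assumed. Our lower bounds hold for randomized methods, for large $\kappa$ and small $\varepsilon$. Methods that learn the metric only at points and along geodesics, such as Riemannian L-BFGS, BFGS and Newton's method, need $\Omega(\kappa\log(1/\varepsilon)/\log\kappa)$ iterations, even on Hadamard surfaces and with exact linesearch. If instead the whole metric is known and computation is free, then $O(d\kappa\log\kappa+d^2\log(1/\varepsilon))$ gradients suffice on every complete manifold of dimension $d$. A second lower bound shows that the complexity with a known metric is $\kappa\min\{d,\log(1/\varepsilon)\}$, up to powers of $\log\kappa$, whenever $d\ge2$ and $\log(1/\varepsilon)\le\max\{d,\kappa/d\}$.

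## 1 Introduction

Quasi-Newton methods are meant to remove the cost of ill-conditioning. On a fixed Riemannian manifold, BFGS and its relatives converge superlinearly near a nondegenerate minimizer under suitable regularity [2, 3]. Roychowdhury [1] proposed a variance-reduced Riemannian L-BFGS method and gave a global linear rate for strongly convex objectives. The distinctive feature of that analysis is that it bounds the Hessian from both sides and assumes nothing about sectional curvature. We ask how good a guarantee of this kind can be.

Gradient descent needs $O(\kappa\log(1/\varepsilon))$ steps regardless of curvature, and curvature-free rates are also known for finite sums [4]. Faster guarantees use more. Accelerated methods need curvature bounds [5, 6] or a stronger notion of convexity [7]. Rusciano's cutting-plane method [8] works on Hadamard manifolds, and its bound depends on the Riemannian volume of the domain.

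On the other side, Hamilton and Moitra [9] ruled out acceleration on the hyperbolic plane with noisy oracles. Criscitiello and Boumal [10] proved a deterministic $\Omega(\kappa/\log\kappa)$ bound with exact oracles, and Han [12] extended their construction to higher derivatives. These bounds, the closest to ours, concern a single constant-factor reduction of the error. Further bounds on hyperbolic space appear in [11] and, for nonsmooth functions, in [13, 14]. An $\Omega(\kappa\log(1/\varepsilon))$ bound is known for nonconvex gradient-dominated functions in high Euclidean dimension [15]. None of this decides whether $\kappa$ must multiply $\log(1/\varepsilon)$ in low dimension, where the Euclidean complexity essentially does not depend on $\kappa$ [16]. We show that the answer depends on how the method learns the manifold.

**Contributions:** Write $\ell=\log(1/\varepsilon)$. In the lower bounds, $\kappa$ and $1/\varepsilon$ exceed absolute constants.

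**1.** We construct Hadamard surfaces on which every method that explores the metric locally needs $\Omega(\kappa\ell/\log\kappa)$ iterations. So no choice of memory, stepsizes or correction pairs gives the method of [1] a curvature-free iteration bound that beats gradient descent by more than a factor $O(\log\kappa)$.

**2.** When the metric is known in advance, we prove a lower bound of order $\kappa\min\{d,\ell\}$, up to powers of $\log\kappa$, in every dimension $d\ge2$.

**3.** We show that this second bound cannot keep growing like $\kappa\ell$. With a known metric, $O(d\kappa\log\kappa+d^2\ell)$ gradients suffice on every complete manifold. The reason is that the Hessian bounds themselves restrict where a minimizer can lie. This result counts queries only and does not give an efficient algorithm.

## 2 Preliminaries

### 2.1 Riemannian geometry

Manifolds $(\mathcal M,g)$ are smooth, connected and complete, of dimension $d\ge2$. A *Hadamard* manifold is also simply connected and nonpositively curved, so any two of its points are joined by exactly one geodesic. We write $\nabla f$ and $\nabla^2f$ for the gradient and Hessian, and $B(x,r)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

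If $g=e^{2w}g_0$ on a surface, then
$$
\nabla_g^2f=\nabla^2f-dw\otimes df-df\otimes dw+\langle dw,df\rangle g_0,\qquad \mathrm{Curv}_g=e^{-2w}(\mathrm{Curv}_{g_0}-\Delta w), \tag{1}
$$
with the right-hand sides computed in $g_0$. A $g$-geodesic has $g_0$-geodesic curvature at most $\|dw\|$ in absolute value.

The hyperbolic plane is $\mathbb H=\{(x,y):y>0\}$ with metric $g_{\mathbb H}=(dx^2+dy^2)/y^2$. For $z=(\xi,\tau)\in\mathbb H$, the function
$$
\psi_z=\log\cosh\operatorname{dist}(\cdot,z)=\log\frac{(x-\xi)^2+y^2+\tau^2}{2\tau y}
$$
satisfies
$$
\nabla^2\psi_z=g_{\mathbb H}-d\psi_z\otimes d\psi_z,\qquad \|d\psi_z\|<1,\qquad 0\le\operatorname{dist}(\cdot,z)-\psi_z\le\log2. \tag{2}
$$

### 2.2 Convexity and smoothness on manifolds

An algorithm is given a starting point $x^0$ and constants $S,L$ with $\kappa=L/S\ge2$. As in [1], we assume the following.

**Assumption 1.** The function $f$ is $C^2$. The set $U=\{f\le f(x^0)\}$ is compact, any two of its points are joined by a geodesic in $U$, and $Sg\preceq\nabla^2f\preceq Lg$ on $U$.

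This holds whenever the Hessian bounds hold on all of $\mathcal M$, as they do in our examples. Let $x^*$ be the minimizer and $f^*=f(x^*)$. A point $x$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon(f(x^0)-f^*)$. We may rescale $f$ freely.

If $S=1$, then for $x\in U$,
$$
\operatorname{dist}(x,x^*)\le\|\nabla f(x)\|,\qquad 2(f(x)-f^*)\le\|\nabla f(x)\|^2\le2\kappa(f(x)-f^*). \tag{3}
$$
The first two inequalities follow by integrating along a geodesic in $U$ from $x^*$ to $x$. For the third, as long as the curve $\mathrm{Exp}_x(-t\nabla f(x))$ stays in $U$, the value along it is at most $f(x)-(t-\kappa t^2/2)\|\nabla f(x)\|^2$. Hence it stays in $U$ up to $t=1/\kappa$. This *gradient step* multiplies $f-f^*$ by at most $1-1/\kappa$.

### 2.3 Oracle models

A **local method** knows the underlying smooth manifold, but neither $g$ nor $f$. We use this model only on Hadamard manifolds. Initially only $x^0$ is *visited*. In one iteration the method does one of two things:

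- It names any point, which becomes visited.
- It chooses a visited point $x$ and a vector $v\in T_x\mathcal M$. The whole ray $\mathrm{Exp}_x(tv)$, $t\ge0$, becomes visited.

At no cost, the method is told these rays and the geodesic segments between all pairs of visited points. It is also told the germs of $f$ and $g$ at all visited points and along those segments. Thus inverse exponential maps, parallel transport, derivatives of every order, curvature tensors and exact linesearch are all free. With $f_1=\dots=f_N=f$, each inner step of the finite-sum algorithm of [1] is one iteration. So is a step of Riemannian BFGS, conjugate gradients or Newton's method.

A **method with a known metric** is given $(\mathcal M,g)$ and pays only for queries to $f$ at points. This is the model of [8, 10, 11]. Our lower bound lets each query return the germ of $f$, while our upper bound uses only $\nabla f$. In both models computation is unrestricted.

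## 3 Curvature-Free Complexity

### 3.1 The construction

Both lower bounds use one family of functions on $\mathbb H$. As in [10], we hide the center of a distance function by small perturbations. We arrange them in nested regions, in the manner of [16].

For $\xi\in\mathbb R$ and $p\in\mathbb H$, let $|p-\xi|$ be the Euclidean distance from $p$ to $(\xi,0)$, and let $D(\xi,\rho)=\{p\in\mathbb H:|p-\xi|\le\rho\}$. Fix $0<\delta\le1/160$, an integer $T\ge1$, and $0<\tau\le\delta^T$. For signs $\omega\in\{\pm1\}^T$ put
$$
s_j=\delta^j,\qquad \xi_j=\sum_{i=1}^j\omega_is_i,\qquad \psi_j=\psi_{(\xi_j,\tau)},\qquad D_j=D(\xi_j,s_j/4).
$$
Write $z=(\xi_T,\tau)$ and $o=(0,1)$. We have $D_1\supset\dots\supset D_T$ and $o\notin D_1$. The two possible sets $D_{j+1}$ inside $D_j$ are disjoint. The formula for $\psi_z$ gives
$$
\psi_T(o)\le\log\frac1\tau,\qquad \psi_T(p)\ge\log\frac{|p-\xi_T|}{2\tau}\ge\log\frac{s_T}{8\tau}\quad\text{for }p\notin D_T. \tag{4}
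$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $8\le A\le1/(20\delta)$ define
$$
\Psi^A=\psi_0+\sum_{j=1}^T\chi_j\,(\psi_j-\psi_{j-1}),\qquad \chi_j(p)=\chi\!\left(\frac{|p-\xi_{j-1}|}{As_j}\right). \tag{5}
$$

**Lemma 1.** *Near $z$ we have $\Psi^A=\psi_T$. Outside $D(\xi_j,As_{j+1})$, the function $\Psi^A$ depends only on $\omega_1,\dots,\omega_j$. There is an absolute constant $C_0\ge1$ such that $e=\Psi^A-\psi_T$ satisfies $|e|+\|de\|+\|\nabla^2e\|\le C_0/A$ on all of $\mathbb H$.*

Given a large number $n$, we always take
$$
K_0=100C_0,\qquad \delta=\frac1{20K_0n},\qquad \varphi=\Psi^{K_0},\qquad \psi=\Psi^{K_0n}. \tag{6}
$$
In the sense of Lemma 1, $\varphi$ is within $1/100$ of $\psi_T$, and $\psi$ is within $1/(100n)$ of it.

### 3.2 The algorithm

Suppose the metric is known, $S=1$ and $\nabla f(x^0)\neq0$. Put $P=20\kappa$ and $R=\|\nabla f(x^0)\|/(2\kappa P)$. We first take gradient steps until we reach a point $a_0$ with $\|\nabla f(a_0)\|\le R$. Let $W$ be the open ball of radius $PR$ about $a_0$.

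Call $z\in B(a_0,R)$ a *candidate* if it is a critical point of some $h\in C^2(W)$ with $g\preceq\nabla^2h\preceq\kappa g$. For a map $u:W\to\mathbb R^k$ and $b\in\mathbb R^k$, write $u_b=b\cdot u$. Let $\mathcal U_k$ be the set of $C^2$ maps with $\|\nabla^2u_b\|\le|b|$ on $W$ for all $b$. Define
$$
\sigma_k(z)=\sup_{u\in\mathcal U_k}\ \min_{|b|=1}\|\nabla u_b(z)\|\in[0,\infty],\qquad k=1,\dots,d.
$$
Informally, $\sigma_k(z)$ is the length scale below which $\mathcal M$ has $k$ almost affine coordinates at $z$. Let
$$
Z(a,r)=\{\text{candidates }z\in B(a,r):\ \sigma_k(z)\notin[r/P^3,\,Pr]\text{ for }k=1,\dots,d\}.
$$
Once $a_0$ and $R$ are fixed, these objects are determined by the metric and need no queries.

Finally, a vector $v\in T_x\mathcal M$ *keeps* a point $y$ if $\langle v,\dot\gamma(0)\rangle<0$ for every minimizing geodesic $\gamma:[0,1]\to\mathcal M$ from $x$ to $y$. A *centerpoint* of a finite set $Y$ is a point $x\in B(a_0,PR/4)$ at which no vector keeps more than $d|Y|/(d+1)$ points of $Y$.

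> **Algorithm A.** If $\ell<\log\kappa$, run gradient descent. Otherwise compute $a_0$, and for $j=0,1,\dots$ do the following with $r=RP^{-j}$.
>
> 1. If $r\le\sqrt\varepsilon R$, return $a_j$.
> 2. Let $Y$ be a maximal $r/P^2$-separated subset of $Z(a_j,r)$.
> 3. While $Y\neq\emptyset$, query $\nabla f$ at a centerpoint of $Y$ and delete the points that this gradient does not keep.
> 4. If a gradient in Step 3 had norm at most $r/P$, let $a_{j+1}$ be its base point. Otherwise take gradient steps from $a_j$ until reaching a point $a_{j+1}$ with $\|\nabla f(a_{j+1})\|\le r/P$.

### 3.3 Analysis of complexity

Below, $\kappa_0$ and $\varepsilon_0$ are absolute constants. All proofs are in the appendices.

#### 3.3.1 Lower bound for local methods

**Proposition 1.** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. There is a finite family of pairs $(g,f)$ on the half-plane, with $g$ complete and negatively curved, $f$ smooth, and $Sg\preceq\nabla^2f\preceq Lg$ everywhere, for which the following holds. A randomized local method that returns an $\varepsilon$-solution with probability at least $1/2$ on each pair needs at least*
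$$
c\,\frac{\kappa}{\log\kappa}\,\log\frac1\varepsilon
$$
*iterations in the worst case.*

Up to a rescaling of $f$, the pairs are
$$
g=e^{2\varphi/n}g_{\mathbb H},\qquad f=\frac{n^2}{2}e^{2\psi/n},\qquad n=\kappa/4. \tag{7}
$$
On $\mathbb H$ itself, condition number $\kappa$ is possible only on balls of radius $O(\kappa)$ [9, 10]. The conformal factor removes this limit, but it makes geodesics depend on the hidden signs. We therefore build the metric from $\varphi$, in which each sign acts on a much smaller region than in $\psi$. That region is too small to steer a geodesic toward the minimizer.

Suppose a local method satisfies $\mathbb E[f(x_t)-f^*]\le A\rho^t(f(x^0)-f^*)$ for all $t$ and all such pairs, where $A$ and $\rho<1$ depend only on $S$, $L$ and the method. Markov's inequality and Proposition 1, with $\varepsilon\to0$, give $\log(1/\rho)\le C\log\kappa/\kappa$. For the algorithm of [1] with $m$ inner steps, every curvature-free contraction factor per outer loop therefore obeys
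$$
\beta\ge\exp(-Cm\log\kappa/\kappa).
$$
This is consistent with local superlinear convergence. It shows that the time needed to reach that regime has no bound in terms of $\kappa$ and $d$ alone.

#### 3.3.2 Lower bound for a known metric

**Proposition 2.** *Let $d\ge2$, $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. There is a Hadamard manifold of dimension $d$, and a finite family of smooth functions on it with $Sg\preceq\nabla^2f\preceq Lg$ everywhere, for which the following holds. A randomized method that knows the metric and returns an $\varepsilon$-solution with probability at least $1/2$ for each function needs at least*
$$
c\left(\frac{\kappa}{\log\kappa}\min\Big\{d,\ 1+\frac{\ell}{\log\kappa}\Big\}+\ell\right)
$$
*queries in the worst case, even if each query returns the germ of $f$.*

The proof takes a product of surfaces of decreasing size and hides the problem on each factor until the previous ones are solved. Such chaining is standard in Euclidean lower bounds [18]. The additive term $\ell$ is classical.

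#### 3.3.3 Upper bound for a known metric

In Proposition 2, each new hard scale uses up two dimensions. The next lemma shows that on any manifold the number of hard scales is $O(d)$. Away from the $d$ lengths $\sigma_k$, the candidates pack essentially like a subset of $\mathbb R^d$.

**Lemma 2.** *For all $a$ and $r>0$, every $r/P^2$-separated subset of $Z(a,r)$ has at most $P^{4d}$ points.*

The mechanism is that a second candidate supplies a new almost affine function at the first. This is in the spirit of the cone-splitting principle and the counting of bad scales of Cheeger and Naber [17], who assume a Ricci bound. We also need a version of Rusciano's centerpoint theorem [8] with no condition on the sign of the curvature.

**Lemma 3.** *Every finite nonempty set of candidates has a centerpoint.*

**Proposition 3.** *Let Assumption 1 hold on a complete manifold of dimension $d$ with known metric, and let $\varepsilon\le1/2$. Algorithm A is deterministic and returns an $\varepsilon$-solution after $O(d\kappa\log\kappa+d^2\ell)$ gradient queries.*

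Take the better of Algorithm A and gradient descent. Its cost is within a factor $O(\log^2\kappa)$ of Proposition 2 whenever $\ell\le\max\{d,\kappa/d\}$. This includes every $d\ge2$ when $\varepsilon\ge e^{-\sqrt\kappa}$. For fixed $d$, the bounds match to within $O(\log^2\kappa)$ for all $\varepsilon\le\varepsilon_0$. On Hadamard surfaces the two models compare as follows.

| Access to the metric | Lower bound | Upper bound |
|---|---|---|
| Local | $\Omega(\kappa\ell/\log\kappa)$ | $O(\kappa\ell)$, gradient descent |
| Known | $\Omega(\kappa/\log\kappa+\ell)$ | $O(\kappa\log\kappa+\ell)$, Algorithm A |

## 4 Conclusion

Under Hessian bounds alone, local methods improve on the worst-case iteration count of gradient descent by at most a factor $O(\log\kappa)$, already in dimension two. In low dimension the obstacle is learning the manifold: a method that knows the metric pays for the condition number at only $O(d)$ scales, and order $d$ such scales can occur. We have not removed the factors of $\log\kappa$, nor determined whether the term $d^2\ell$ is optimal when $\ell>\max\{d,\kappa/d\}$.

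## 5 Appendices

### 5.1 Hidden signs

**Proof of Lemma 1.** We have $|z-\xi_{j-1}|\le3s_j<As_j/2$ for every $j$. So all cutoffs equal $1$ near $z$, and (5) telescopes there. The sets $D(\xi_{j-1},As_j)$ contain the supports of the $\chi_j$ and decrease with $j$. This gives the second claim.

For the estimate, write
$$
-e=\sum_j e_j,\qquad e_j=(1-\chi_j)(\psi_j-\psi_{j-1}),\qquad \rho_j=|p-\xi_{j-1}|.
$$
The term $e_j$ vanishes near $p$ unless $\rho_j\ge As_j/2$. In that case $Q=(x-\xi)^2+y^2+\tau^2\ge\rho_j^2/4$ for all $\xi$ between $\xi_{j-1}$ and $\xi_j$. By homogeneity in $(x-\xi,y,\tau)$, the Euclidean derivatives of $\log Q$ of order $i=1,2,3$ are at most $CQ^{-i/2}$. Those of $1-\chi_j$ of order $i\le2$ are at most $C\rho_j^{-i}$. Integrating $\partial_\xi\log Q$ over an interval of length $s_j$ gives
$$
|\partial^ie_j|\le Cs_j\rho_j^{-1-i},\qquad i=0,1,2.
$$
In the hyperbolic metric, $\|de_j\|=y|\partial e_j|$ and $\|\nabla^2e_j\|\le y^2|\partial^2e_j|+Cy|\partial e_j|$. Since $y\le\rho_j$, the term $e_j$ contributes at most $Cs_j/\rho_j$.

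Let $j$ be the first index with $\rho_j\ge As_j/2$; if there is none, $e$ vanishes near $p$. For $i\ge j$ we have $\rho_i\ge\rho_j-2s_j\ge As_j/4$. The total is therefore at most $C\sum_{i\ge j}s_i/(As_j)\le C_0/A$. ∎

The next lemma is a standard progress argument; compare [19, Appendix A.3].

**Lemma 4.** *Let instances be indexed by a uniformly random $\omega\in\{\pm1\}^T$. Let $E_1\supset\dots\supset E_T$ be sets not containing $x^0$, where $E_j$ depends only on $\omega_1,\dots,\omega_j$. Suppose that for every deterministic method, whenever the points visited in $t$ iterations on instance $\omega$ avoid $E_j$:*

*(i) those iterations and their answers are the same on all instances that share the first $j$ signs with $\omega$;*

*(ii) if $j<T$, then among these instances, iteration $t+1$ can visit $E_{j+1}$ for at most one value of $\omega_{j+1}$.*

*Then a randomized method whose output lies in $E_T$ with probability at least $1/2$ needs at least $T/4-1$ iterations.*

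*Proof.* Condition on the method's randomness, and count its output as one more iteration that names a point. Let $J_t$ be the least $j$ such that the first $t$ iterations avoid $E_j$, or $T+1$ if there is none. Then $J_0=1$. By (i), the event $\{J_t\le j\}$ depends only on the first $j$ signs.

On $\{J_t=j\}$, for $j\le i<T$, property (ii) gives
$$
\Pr(J_{t+1}>i+1\mid\omega_1,\dots,\omega_i)\le\tfrac12\mathbf 1\{J_{t+1}>i\}.
$$
Hence $\Pr(J_{t+1}-J_t>k)\le2^{-k}$ for $k\ge0$, and $\mathbb E[J_{t+1}-J_t]\le2$. By Markov's inequality, $\Pr(J_{t+1}=T+1)\le2(t+1)/T$. ∎

For an iteration that names a point, (ii) follows from (i) whenever the two possible sets $E_{j+1}$ are disjoint.

### 5.2 Lower bound for local methods

We first control curves that are almost hyperbolic geodesics.

**Lemma 5.** *Let $p(t)=(x(t),y(t))$, $t\ge0$, be a unit-speed curve in $\mathbb H$ whose geodesic curvature is at most $\mu\le1/2$ in absolute value. Suppose $p(0)\in D(\xi,\rho)$ and $\dot y(0)\le0$. Then the curve stays in $D(\xi,5\rho)$. Moreover, there is a number $X_0$, depending only on $p(0)$ and $\dot p(0)$, such that $|x(t)-X_0|\le y(t)+2\mu\rho$ for all $t$.*

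*Proof.* Write $\dot x=y\sin\alpha$ and $\dot y=-y\cos\alpha$. Then $\dot\alpha=-\sin\alpha+k(t)$, where $k(t)$ is the signed geodesic curvature. Since $|k|<1$, the condition $|\alpha|\le\pi/2$ persists. In particular $y$ is nonincreasing.

Set $X=x+y\tan(\alpha/2)$ and $V=y/(1+\cos\alpha)$. Differentiation gives
$$
\dot X=kV,\qquad \dot V=\big(-1+k\tan(\alpha/2)\big)V\le-V/2.
$$
Since $V(0)\le y(0)\le\rho$, we get $|X(t)-X(0)|\le2\mu y(0)$. Also $|x-X|\le y$. This proves the second claim with $X_0=X(0)$. It also gives $|x(t)-x(0)|\le3y(0)$, so $|p(t)-\xi|\le|x(0)-\xi|+4y(0)\le5\rho$. ∎

**Proof of Proposition 1.** Use (6) and (7), with $x^0=o$ and
$$
T=\left\lfloor\frac{n\ell}{4\log(1/\delta)}\right\rfloor.
$$
Choose $\tau\le s_T$ so small that $(s_T/(9\tau))^{2/n}\ge2$.

*The metric.* Since $\varphi\ge-1/100$, the metric $g$ is complete. By (2) and Lemma 1, $\Delta\varphi>0$, so (1) shows that $g$ is negatively curved. Its geodesics have hyperbolic geodesic curvature at most $\mu=2/n$.

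*The Hessian.* Formula (1) gives $\nabla_g^2f=e^{2\psi/n}H$, where
$$
H=n\nabla^2\psi+2\,d\psi\otimes d\psi-d\varphi\otimes d\psi-d\psi\otimes d\varphi+\langle d\varphi,d\psi\rangle g_{\mathbb H}.
$$
Replace both $\varphi$ and $\psi$ by $\psi_T$. By Lemma 1 this changes $H$ by at most $0.1$ in hyperbolic operator norm. By (2), the resulting form has eigenvalues $n(1-a)+a$ and $n+a$, where $a=\|d\psi_T\|^2\in[0,1)$. Both lie in $[1,n+1]$. Measuring $\nabla^2_gf$ relative to $g$ multiplies the eigenvalues of $H$ by $e^{2(\psi-\varphi)/n}\in[0.9,1.1]$. Hence $\frac12g\preceq\nabla_g^2f\preceq2ng$ for large $n$, and the ratio of these bounds is $\kappa$.

*Property (i), with $E_j=D_j$.* Two instances that share $j$ signs coincide on the open set $O=\mathbb H\setminus D(\xi_j,s_j/20)$. So points and rays that avoid $D_j$ receive the same answers in both.

Now consider a geodesic segment whose endpoints are outside $D_j$. If it met $D(\xi_j,s_j/20)$, one of its two directions there would have $\dot y\le0$. Lemma 5 would then place an endpoint in $D_j$. So the segment lies in $O$ and is a geodesic of both metrics. By uniqueness it is the connecting segment in both, and (i) follows by induction on the iterations.

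*Property (ii).* It remains to consider a ray that starts outside $D_j$. Put $\rho=K_0s_{j+1}\le s_j/20$. Outside $D(\xi_j,\rho)$, the metric depends only on the first $j$ signs. These signs therefore decide whether the ray meets this set and, if it does, its first point there and its direction. Since $D_{j+1}\subset D(\xi_j,\rho)$, we may assume that it does.

At that first point $\dot y\le0$. Otherwise Lemma 5, applied backwards, would put the start of the ray in $D(\xi_j,5\rho)\subset D_j$. Applying Lemma 5 forwards gives a number $X_0$ that depends only on the first $j$ signs. If the ray reaches a point $(x,y)\in D_{j+1}$, then for $n>8K_0$,
$$
|X_0-\xi_{j+1}|\le|x-\xi_{j+1}|+y+2\mu\rho\le\Big(\frac12+\frac{4K_0}{n}\Big)s_{j+1}<s_{j+1}.
$$
The two values of $\xi_{j+1}$ are $2s_{j+1}$ apart, so at most one of them satisfies this.

*Accuracy.* The point $z$ is critical for $f$, so $f^*=n^2/2$. For $p\notin D_T$, (4) and the choice of $\tau$ give
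$$
\frac{f(p)-f^*}{f(o)-f^*}\ge\frac{(s_T/(9\tau))^{2/n}-1}{(e^{0.01}/\tau)^{2/n}}\ge\frac12\Big(\frac{s_T}{10}\Big)^{2/n}\ge\frac14\delta^{2T/n}\ge\frac{\sqrt\varepsilon}4>\varepsilon.
$$
So every $\varepsilon$-solution lies in $D_T$. By Lemma 4, at least $T/4-1\ge c\kappa\ell/\log\kappa$ iterations are needed. ∎

### 5.3 Lower bound for a known metric

**Proof of Proposition 2.** We prove the two terms separately and take the harder example. For the first, use (6) with $n$ large, $\tau=e^{-n}$ and $T=\lfloor n/(2\log(1/\delta))\rfloor$. Then $s_T\ge e^{-n/2}$. By (2) and (4),
$$
\operatorname{dist}(o,z)\le n+1,\qquad \min\{\psi,\psi_T\}\ge n/2-3\quad\text{outside }D_T. \tag{8}
$$

*A fixed surface.* Choose a smooth nondecreasing function $\nu(r)\le3n+2$ that equals $r\coth r$ for $r\le3n$. Define $w$ by $rw'/w=\nu$, with $w=\sinh r$ for $r\le 3n$. Let $N$ be the plane with metric $g_N=dr^2+w(r)^2d\vartheta^2$. Since
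$$
w''/w=\nu'/r+\nu(\nu-1)/r^2\ge0,
$$
this is a Hadamard surface. It does not depend on $\omega$. We identify $\{r\le3n\}$ with the hyperbolic ball $B(o,3n)$ and put $D_j'=D_j\cap B(o,3n)$. The Hessian of $r^2/2$ has eigenvalues $1$ and $\nu$. So $q=100(r^2-4n^2)$ has Hessian between $200$ and $Cn$ on all of $N$.

*One factor.* On $B(o,3n)$ let $F=n^2e^{\psi/n}$. Then
$$
\nabla^2F=e^{\psi/n}(n\nabla^2\psi+d\psi\otimes d\psi).
$$
By (2) and Lemma 1, the form in parentheses is within $0.1$ of one with eigenvalues in $[1,n]$. On this ball $-1/100\le\psi\le5n$. Hence the Hessian of $F$ lies between $1/2$ and $Cn$, its minimizer is $z$, and
$$
n^2\le F\le150n^2,\qquad\|dF\|\le Cn.
$$

As in [10], we make the function independent of $\omega$ far from $o$. Fix a smooth convex $\theta$ with $\theta(t)=0$ for $t\le-1$ and $\theta(t)=t$ for $t\ge1$. Put
$$
G=n^2\,\theta\big((F-q)/n^2\big).
$$
For $r\le2n$ we have $q\le0$, so $q+G=F$. For $2.5n\le r\le3n$ we have $q\ge225n^2$, so $G=0$. Extend $G$ by zero to $N$. On the ball,
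$$
\nabla^2(q+G)=\theta'\nabla^2F+(1-\theta')\nabla^2q+n^{-2}\theta''\,(dF-dq)\otimes(dF-dq).
$$
Thus $q+G$ has Hessian between $1/2$ and $Cn$ on $N$. Also $|G|\le Cn^2$ and $\|dG\|\le Cn$.

Define a gate $\eta=\chi(4\psi/n)$ on $B(o,3n)$. It equals $1$ near $z$. By (2) and (8), its support lies in $D_T\cap B(o,2n)$, so it too extends by zero. It satisfies $\|d\eta\|+\|\nabla^2\eta\|\le C/n$.

*The product.* Put $\lambda=1/n$ and
$$
k=\min\{\lfloor d/2\rfloor,\ 1+\lfloor\ell/(4\log n)\rfloor\},\qquad \mathcal M=\prod_{i=1}^k(N,\lambda^{2i}g_N)\times\mathbb R^{d-2k}.
$$
Give factor $i$ its own signs $\omega^i\in\{\pm1\}^T$, with corresponding $G_i,\eta_i,z_i$. Start at $x^0=(o,\dots,o,0)$ and define
$$
f(p_1,\dots,p_k,v)=\sum_{i=1}^k\lambda^{2i}\Big(q(p_i)+G_i(p_i)\prod_{a<i}\eta_a(p_a)\Big)+\frac{|v|^2}2 .
$$

The terms of $\nabla^2f$ in which no gate is differentiated form a block diagonal operator. Its $i$-th block is a convex combination of $\nabla^2q$ and $\nabla^2(q+G_i)$, so its eigenvalues lie in $[1/2,Cn]$.

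For the remaining terms, note that a unit vector in factor $a$ has $g_N$-length $\lambda^{-a}$. Summand $i$ contributes at most $Cn\lambda^{2i-a-b}$ to block $(a,b)$ for $a,b<i$. It contributes at most $C\lambda^{i-a}$ to blocks $(a,i)$ and $(i,a)$ for $a<i$. Summing over $i$ and along a block row gives at most $C(n\lambda^2+\lambda)\le C/n$, which bounds the operator norm of this symmetric remainder.

For large $n$, the Hessian of $f$ therefore lies between $1/4$ and $C_1n$, with $C_1$ absolute. We set $n=\kappa/(4C_1)$. The point $(z_1,\dots,z_k,0)$ is critical, so it is the minimizer.

*Information.* Concatenate the signs into one string of length $kT$. For $1\le i\le k$ and $1\le j\le T$ put
$$
E_{(i-1)T+j}=\{p_a\in D'_T(\omega^a)\text{ for all }a<i,\ \text{ and }\ p_i\in D'_j(\omega^i)\}.
$$
Take a point outside this set, and let $a\le i$ be the first factor whose condition fails. Then $\eta_a$ vanishes near $p_a$, which removes all terms $G_b$ with $b>a$. By Lemma 1, the germs of the other terms depend only on the first $(i-1)T+j$ signs. This is property (i) of Lemma 4. The two choices of each next set are disjoint, which gives (ii).

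*Accuracy.* All gates vanish at $o$, and $q(o)<0$. Hence $f(x^0)-f^*\le150\lambda^2n^2$. By (2) and (8), $D_T'$ contains the $g_N$-ball $B(z,n/4)$. So outside $E_{kT}$, strong convexity gives $f-f^*\ge\frac18\lambda^{2k}(n/4)^2$. The ratio of the two gaps is at least
$$
n^{-2(k-1)}/19200\ge\sqrt\varepsilon/19200>\varepsilon.
$$
By Lemma 4, at least $kT/4-1$ queries are needed. This is the first term.

*The term $\ell$.* This is the classical one-dimensional argument [16, 19]. Define $f$ on $\mathbb R$ by (5), with $\psi_j(x)=(x-\xi_j)^2/2$, a large absolute constant $A$, and $\delta=1/(20A)$. Each $\psi_j-\psi_{j-1}$ is affine with slope $\pm s_j$, and has size at most $2As_j^2$ on the support of $\chi_j$. So the second derivatives of the summands are $O(1/A)$. Their supports are disjoint, which gives $1/2\le f''\le3/2$.

Start at $x^0=1$, where the gap is $1/2$, and let $E_j=\{|x-\xi_j|\le s_j/4\}$. Outside $E_T$ the gap is at least $s_T^2/64$. Lemma 4 applies with $T=\lfloor\ell/(4\log(1/\delta))\rfloor$ and gives $c\ell$ queries. Adding $|v|^2/2$ on $\mathbb R^{d-1}$ gives the example in dimension $d$. ∎

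### 5.4 Upper bound for a known metric

Minimizing geodesics between points of $B(a_0,PR/4)$ lie in $W$. We use this throughout.

**Proof of Lemma 2.** Put $\sigma_0=\infty$. Assign each point $z$ of the separated set to the largest $k\in\{0,\dots,d\}$ with $\sigma_k(z)>Pr$. Then either $k=d$ or $\sigma_{k+1}(z)<r/P^3$. It suffices to show that group $k$ has at most $P^{3k}$ points.

Fix $z_0$ in the group. If $k\ge1$, choose $u\in\mathcal U_k$ whose differential at $z_0$ has all singular values at least $Pr$. Composing with a linear contraction of $\mathbb R^k$, we may assume that they all equal $Pr$. Every $z$ in the group is within $2r$ of $z_0$, so
$$
\|\nabla u_b(z)\|\ge(P-2)r|b|,\qquad |u(z)-u(z_0)|\le3Pr^2. \tag{9}
$$
If $k=0$, let $u$ be the map to $\mathbb R^0$.

Take distinct $z,z'$ in the group, at distance $t\in[r/P^2,2r]$. Let $h$ witness that $z'$ is a candidate. Let $e$ be the final velocity of a unit-speed minimizing geodesic from $z'$ to $z$, and put $w=\nabla h(z)/\kappa$. Integrating the Hessian bounds gives
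$$
\|w\|\le t\le2r,\qquad\langle w,e\rangle\ge t/\kappa.
$$
Split $w=w_1+w_2$, with $w_1$ in the subspace $\{\nabla u_b(z):b\in\mathbb R^k\}$ and $w_2$ orthogonal to it.

We claim that $\|w_2\|\le t/(2\kappa)$. If $k=d$, then $w_2=0$. Otherwise consider the map $(u,h/\kappa)/\sqrt2\in\mathcal U_{k+1}$. For a unit vector $(b,b')\in\mathbb R^k\times\mathbb R$, put $\Lambda=\|\nabla u_b(z)+b'w\|$. Orthogonality gives $|b'|\|w_2\|\le\Lambda$. By (9), $2r|b|\le\Lambda+2r|b'|$. Multiplying by $\|w_2\|/(2r)\le1$ gives $|b|\|w_2\|\le2\Lambda$. Thus $\|w_2\|\le\sqrt5\,\Lambda$ for every unit $(b,b')$, and
$$
\|w_2\|\le\sqrt{10}\,\sigma_{k+1}(z)\le4r/P^3\le4t/P\le t/(2\kappa).
$$
This proves the claim. It follows that $\langle w_1,e\rangle\ge t/(2\kappa)$. For $k=0$ this is impossible, so that group has at most one point.

For $k\ge1$, choose a unit $b$ such that $\nabla u_b(z)$ is a positive multiple of $w_1$. Since $\|w_1\|\le t$, (9) gives
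$$
\langle\nabla u_b(z),e\rangle\ge\frac{(P-2)r}{2\kappa}\ge9r.
$$
The derivative of $u_b$ changes by at most $t\le2r$ along the geodesic. Hence $|u(z)-u(z')|\ge7rt\ge7r^2/P^2$.

So $u$ maps the group injectively to a $7r^2/P^2$-separated subset of a ball of radius $3Pr^2$ in $\mathbb R^k$. Comparing Euclidean volumes bounds its size by $(1+6P^3/7)^k\le P^{3k}$. ∎

**Proof of Lemma 3.** Let $Y$ be the set. Let $h$ witness that some $z\in Y$ is a candidate, normalized so that $h(z)=0$. On $B(z,4\sqrt\kappa R)\subset B(a_0,PR/4)$ we have
$$
\tfrac12\operatorname{dist}(\cdot,z)^2\le h\le\tfrac\kappa2\operatorname{dist}(\cdot,z)^2,
$$
and $z$ is the only critical point of $h$ there. In particular $h\le2\kappa R^2$ on $Y$. The part $X$ of this ball where $h\le3\kappa R^2$ lies in its interior. So $X$ is a compact manifold with boundary, and $\nabla h$ points outward along $\partial X$.

For a fixed $y$, the vectors that keep $y$ form an open subset of $T\mathcal M$, because limits of minimizing geodesics are minimizing. In each tangent space they form a convex set that does not contain $0$.

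Call a vector *bad* if it keeps more than $d|Y|/(d+1)$ points of $Y$. Suppose every point of $X$ carries a bad vector. By openness, each bad vector extends to a continuous field of bad vectors nearby. A partition of unity then gives a continuous field $V$ on $X$ whose values are convex combinations of bad vectors. By Carathéodory's theorem, $d+1$ bad vectors suffice at each point. Each of them fails to keep fewer than $|Y|/(d+1)$ points, so they all keep a common point. Hence $V(x)$ keeps some point of $Y$, for every $x\in X$.

Where $h>2\kappa R^2$, the vector $\nabla h(x)$ keeps every $y\in Y$, since convexity gives $\langle\nabla h(x),\dot\gamma(0)\rangle\le h(y)-h(x)<0$. Put $\phi=\max\{0,h/(\kappa R^2)-2\}$. The field $(1-\phi)V+\phi\nabla h$ keeps some point of $Y$ at every $x\in X$, so it has no zero. It equals $\nabla h$ on $\partial X$.

By the Poincaré–Hopf theorem [20], all fields on $X$ that point outward on $\partial X$ and have finitely many zeros have the same index sum. But $\nabla h$ has exactly one zero, of index $1$. This contradiction shows that some point of $X$ carries no bad vector. ∎

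**Proof of Proposition 3.** If $\ell<\log\kappa$, gradient descent costs $O(\kappa\log\kappa)$. So assume $\ell\ge\log\kappa$.

Put $G_0=\|\nabla f(x^0)\|$. By (3), $f(x^0)-f^*\ge G_0^2/(2\kappa)$. Along a unit-speed geodesic from $x^*$, we have $f-f^*\le\kappa t^2/2$ for as long as the geodesic stays in $U$. Hence
$$
B(x^*,G_0/\kappa)\subset U,\qquad f-f^*\le\tfrac\kappa2\operatorname{dist}(\cdot,x^*)^2\ \text{ on this ball}. \tag{10}
$$
By (3), $t$ gradient steps multiply $\|\nabla f\|^2$ by at most $\kappa e^{-t/\kappa}$. So computing $a_0$ costs $O(\kappa\log\kappa)$ queries, as does each run of gradient descent in Step 4. Also $\operatorname{dist}(a_0,x^*)\le R$, so $W\subset B(x^*,G_0/\kappa)$. Thus $f$ itself witnesses that $x^*$ is a candidate.

Round $j$ starts at a point $a_j\in U$ with $\|\nabla f(a_j)\|\le r=RP^{-j}$. In particular $x^*\in B(a_j,r)$. By Lemma 2, $|Y|\le P^{4d}$. By Lemma 3, each query of Step 3 is possible and deletes at least a fraction $1/(d+1)$ of $Y$. So Step 3 uses $O(d^2\log P)$ queries.

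Suppose $x^*\in Z(a_j,r)$. By maximality, some $y\in Y$ is within $r/P^2$ of $x^*$. Let $x$ be the query at which $y$ is deleted. Some minimizing geodesic from $x$ to $y$ has $\langle\nabla f(x),\dot\gamma(0)\rangle\ge0$, so convexity gives $f(x)\le f(y)$. By (3) and (10),
$$
\|\nabla f(x)\|\le\sqrt{2\kappa(f(y)-f^*)}\le\kappa r/P^2\le r/P.
$$
In this case Step 4 takes no gradient steps.

Gradient steps are therefore needed only in rounds where $\sigma_k(x^*)\in[RP^{-j-3},RP^{-j+1}]$ for some $k$. For each $k$ this happens for at most five values of $j$. These rounds cost $O(d\kappa\log\kappa)$ additional queries in total.

There are $\lceil\ell/(2\log P)\rceil$ rounds, so Step 3 costs $O(d^2(\ell+\log P))=O(d^2\ell)$ in total. Finally, by (3), the returned point has gap at most
$$
\varepsilon R^2/2\le\varepsilon G_0^2/(2\kappa)\le\varepsilon\,(f(x^0)-f^*).\qquad∎
$$
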